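# GLOBAL MULTI-OBJECTIVE SIMULATION OPTIMIZATION: THE EXACT ASYMPTOTIC MINIMAX BUDGET FOR $2\le d\le q$ LIPSCHITZ OBJECTIVES IN $q$ VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $d\ge2$ Lipschitz objectives on a compact subset of $\mathbb R^q$ with positive volume are observed through independent replications with sub-exponential error, and bounds on the Lipschitz constant and the variance are known. We study the smallest budget with which any sequential algorithm can guarantee that the optimality gap of Ondes and Hunter is at most $\tau$ with probability $1-\alpha$. For $d\le q$, we (i) show that as $\tau\to0$, uniformly in $\alpha\le1/2$, this budget is asymptotic to $C^*\tau^{-(q+2)}[(d-1)\ln(1/\tau)+\ln(1/\alpha)]$ with $C^*$ in closed form, (ii) attain it in two stages and prove that, for fixed $\alpha$, no deterministic one-stage design does so, and (iii) find the exact asymptotic minimax expected gap under a fixed budget. Under the infinity norm, the condition $d\le q$ is sharp: for $d>q$, the minimax budget exceeds the corresponding formula, with $q$ in place of $d-1$, by a factor bounded away from one.

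## 1 Introduction

In multi-objective simulation optimization (MOSO), several objectives are observed only through a noisy simulation, and one seeks a finite set of decisions whose images approximate the Pareto set. Replications are the main cost, so a basic question is how many are needed for a given accuracy.

Ondes and Hunter [2025] study this question for $d$ objectives that are $\ell$-Lipschitz on a compact set $\mathcal X\subset\mathbb R^q$, extending the single-objective analysis of Yakowitz et al. [2000]. They define an optimality gap $G$ that penalizes both false exclusion and false inclusion. They then analyze the *simple algorithm*, which samples equally on a space-filling design and returns the estimated efficient set. Their main result (Theorem 3 and Corollary 1) gives a budget that ensures $\mathrm P\{G>\tau\}\le\alpha$. This budget is $O(\tau^{-(q+2)/(1-\delta)})$ for every $\delta\in(0,1)$ and grows slightly faster than linearly in $\ln(1/\alpha)$. Their Theorem 2 also yields the order $\tau^{-(q+2)}\ln(1/(\tau\alpha))$. These guarantees concern one algorithm and leave open how much another could save.

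We answer this question, including the leading constant, when $2\le d\le q$. Throughout, $\mathcal X$ has volume $|\mathcal X|>0$, replications are independent, and errors are sub-exponential with variance bound $\sigma^2$. Let $v$ be the volume of the unit ball in the decision space, and define

$$
\nu:=\min\{d-1,q\},\qquad L:=\nu\ln(1/\tau)+\ln(1/\alpha),
$$

$$
C^*:=\frac{(q+1)(q+2)\,\sigma^2\ell^q\,|\mathcal X|}{v},\qquad \bar b(\tau,\alpha):=C^*\tau^{-(q+2)}L. \tag{1}
$$

Our results cover two kinds of guarantee.

(i) *Fixed-precision:* For $2\le d\le q$, Theorem 1 shows that the minimax budget over all sequential algorithms is $(1+o(1))\bar b(\tau,\alpha)$ as $\tau\to0$, uniformly in $\alpha\le1/2$ and under every $p$-norm. Two stages suffice. For fixed $\alpha$, every deterministic one-stage design, including that of the simple algorithm, loses a factor of at least $q/(d-1)$. For $d>q$, the order remains that of $\bar b$, but under the infinity norm the constant is strictly larger.

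(ii) *Fixed-budget:* For $2\le d\le q$, Theorem 2 shows that the minimax expected gap with budget $b\to\infty$ is asymptotic to $[(d-1)C^*\ln b/((q+2)b)]^{1/(q+2)}$.

The closest exact constant we know concerns one objective. Zhao [2026, Theorem 18] finds an instance-wise constant on the cube under the infinity norm, letting $\alpha\to0$ before $\tau\to0$. For a constant objective it equals $C^*$. Like Zhao, we average cone-shaped alternatives over their location. Such cones also govern sharp sup-norm estimation and testing [Korostelev, 1993, Donoho, 1994, Lepski and Tsybakov, 2000]. See Du and Hong [2026] for single-objective minimax rates.

On finite feasible sets, Auer et al. [2016] study Pareto set identification. Cheu et al. [2017] determine the complexity of the related skyline problem up to constant factors; also see Barman et al. [2021]. Cheu et al. obtain a logarithmic factor by splitting the front into independent subproblems, an idea we use too. Screening before a second stage is classical in ranking and selection [Nelson et al., 2001], and covering a front through a $(d-1)$-dimensional grid goes back to Papadimitriou and Yannakakis [2000]. To our knowledge, the exact multi-objective constant and its failure at $d=q+1$ are new.

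Sections 2–4 give the setting. Sections 5 and 6 prove upper and lower bounds, which Section 7 combines. Section 8 compares constants on two examples, and Section 9 concludes.

## 2 Problem context

We minimize $f(x)=\mathrm E[F(x,\xi)]\in\mathbb R^d$ over $x\in\mathcal X$, where $d\ge2$, $\mathcal X$ is compact, and $f$ is continuous. The Pareto set $\mathcal P$ consists of the nondominated points of $f(\mathcal X)$.

An *algorithm with budget $b$* chooses at most $b$ points $X_1,X_2,\ldots\in\mathcal X$ and observes $F(X_t,\xi_t)$, where each $\xi_t$ is a fresh independent copy of $\xi$. Each choice may depend on earlier observations and on independent randomization. The algorithm returns a nonempty finite set $\hat{\mathcal E}\subset\mathcal X$, whose points need not have been simulated. It is *one-stage* if $X_1,\ldots,X_b$ are deterministic. We write $\mathcal P_m$ for the nondominated images of all points simulated or returned.

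### 2.1 Notation and terminology

Fix $p,r\in[1,\infty]$. The decision space carries the norm $\|\cdot\|=\|\cdot\|_r$, so $\|x\|_\infty\le\|x\|\le q\|x\|_\infty$. We write $|\cdot|$ for the volume of a set, $\#$ for cardinality, $1_d$ for a vector of ones, and $\leqq$ for the coordinatewise order. For $\mathcal S\subset\mathbb R^d$, let $\mathcal S^\uparrow=\mathcal S+[0,\infty)^d$ and $\mathcal S^\downarrow=\mathcal S-[0,\infty)^d$. Let $\mathbb D_p(\mathcal S,\mathcal S')=\sup_{y\in\mathcal S}\inf_{y'\in\mathcal S'}\|y-y'\|_p$. Finally,

$$
\omega:=\int_{\mathbb R^q}(1-\|x\|)_+^2\,dx=qv\int_0^1(1-t)^2t^{q-1}dt=\frac{2v}{(q+1)(q+2)},
$$

so that $C^*=2\sigma^2\ell^q|\mathcal X|/\omega$.

## 3 The performance indicator

The optimality gap of Ondes and Hunter [2025] is

$$
G:=\max\Big\{\mathbb D_p\big(\mathcal P^\uparrow,f(\hat{\mathcal E})^\uparrow\big),\ \mathbb D_p\big(\mathcal P^\uparrow,\mathrm{cl}(f(\hat{\mathcal E})^{\downarrow c})\cap\mathcal P_m^\uparrow\big)\Big\}. \tag{2}
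$$

They write the second term using the maximal points of $f(\hat{\mathcal E})$, which have the same lower image. We use $G$ only through the following lemma, whose Part 2 is a form of their Lemma 4.

**Lemma 1.**

1. *We have $G>\tau$ if, for some $x\in\mathcal X$, either every $e\in\hat{\mathcal E}$ has $\max_k(f_k(e)-f_k(x))>\tau$, or some $e\in\hat{\mathcal E}$ has $\min_k(f_k(e)-f_k(x))>\tau$.*
2. *Let $\hat{\mathcal E}$ be the efficient subset of a nonempty finite set $\mathcal R$ under estimates $\bar F$ with $\|\bar F-f\|_\infty\le\delta$ on $\mathcal R$. Then $G\le\mathbb D_p(f(\mathcal X),f(\mathcal R)^\uparrow)+2\delta d^{1/p}$.*
3. *Always, $G\le d^{1/p}\,\mathrm{diam}_\infty f(\mathcal X)$.*

*Proof.* By compactness, $\mathcal P^\uparrow=f(\mathcal X)^\uparrow$. Also, $y\in\mathrm{cl}(f(\hat{\mathcal E})^{\downarrow c})$ exactly when no $e\in\hat{\mathcal E}$ has $f(e)>y$ in every coordinate. Part 1 follows by evaluating the two distances in (2) at $f(x)$.

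For Part 2, each $y\in\mathcal P^\uparrow$ lies within $\mathbb D_p(f(\mathcal X),f(\mathcal R)^\uparrow)$ of some $y'\geqq f(x)$ with $x\in\mathcal R$. Put $y''=y'+2\delta1_d$. Some $e\in\hat{\mathcal E}$ has $\bar F(e)\leqq\bar F(x)$, so $y''\in f(\hat{\mathcal E})^\uparrow\subseteq\mathcal P_m^\uparrow$. No $e\in\hat{\mathcal E}$ has $f(e)>y''$, since then $\bar F(e)>\bar F(x)$. Thus $y''$ belongs to both target sets in (2).

For Part 3, both target sets contain $y+\mathrm{diam}_\infty f(\mathcal X)\,1_d$ for every $y\in\mathcal P^\uparrow$. □

## 4 Assumptions for analysis

Fix $\mathcal X$ and constants $\ell,\sigma>0$ and $\eta\ge2\sigma$, all known to the algorithm. An *instance* is a simulation model that satisfies the next two assumptions.

**Assumption 1.** *The set $\mathcal X$ is compact with $|\mathcal X|>0$, and $\|f(x)-f(x')\|_p\le\ell\|x-x'\|$ on $\mathcal X$.*

**Assumption 2.** *For every $x\in\mathcal X$, the error $Z=F(x,\xi)-f(x)$ satisfies $\mathrm E\exp(|Z_k|/\eta)\le2$ for all $k$. Further, $\mathrm{Var}(u^\intercal Z)\le\sigma^2$ for every $u$ in the unit ball of the norm dual to $\|\cdot\|_p$.*

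For $p=\infty$, the variance condition says that each objective has variance at most $\sigma^2$, with arbitrary correlation. The requirement $\eta\ge2\sigma$ serves only to admit normal errors of variance $\sigma^2$. Since we consider small deviations, $\eta$ does not affect the exponent in the following bound.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there are $C,t_0>0$, depending only on $\epsilon,d,p,\sigma,\eta$, such that the mean $\bar Z$ of $n$ independent errors at any point satisfies*

$$
\mathrm P\{\|\bar Z\|_p>t\}\le C\exp\Big(-\frac{nt^2}{2(1+\epsilon)\sigma^2}\Big)\qquad\text{for all } n\ge1,\ 0<t\le t_0.
$$

*Proof.* Put $\rho=(1+\epsilon)^{-1/4}$. Choose finitely many $u$ in the dual unit ball such that $\max_uu^\intercal z\ge\rho\|z\|_p$ for all $z$. Convexity gives $\mathrm E\exp(|u^\intercal Z|/(d\eta))\le2$, so $\mathrm E|u^\intercal Z|^k\le2k!(d\eta)^k$. Hence for small $\lambda>0$,

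$$
\ln\mathrm Ee^{\lambda u^\intercal Z}\le\lambda^2\sigma^2/2+4(\lambda d\eta)^3\le\lambda^2\sigma^2/(2\rho^2).
$$

Apply the Chernoff bound to $\{u^\intercal\bar Z>\rho t\}$ with $\lambda=\rho^3t/\sigma^2$, and sum over $u$. □

Henceforth, asymptotic notation refers to $\tau\to0$ and is uniform over instances and $\alpha\in(0,1/2]$. Implied constants may depend on all other fixed parameters.

## 5 Upper bounds on the optimality gap

In this section $2\le d\le q$, so $\nu=d-1$. The algorithm below discards most design points after one stage. It abandons a point only if all design points within distance about $\tau/\ell$ of it are discarded. Losing an important point therefore requires errors throughout that neighborhood, and only $O(\tau^{-\nu})$ points need protection.

### 5.1 A two-stage algorithm

Fix $\epsilon\in(0,1)$, and let $\delta=\epsilon\tau$ and $h=\delta/(\ell q)$. Let $I$ be the set of $i\in\mathbb Z^q$ whose cube $hi+[0,h)^q$ meets $\mathcal X$, and choose $x_i$ in each intersection. By compactness, $m:=\#I$ satisfies $mh^q\to|\mathcal X|$. For $j\in\mathbb Z^q$ let $w_j=(1-\epsilon\|j\|/q)_+$. Put $J=\{j:w_j>0\}$, $W=\sum_jw_j^2$, and

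$$
n=\Big\lceil\frac{2(1+\epsilon)^2\sigma^2L}{W\tau^2}\Big\rceil,\quad n'=\lceil\epsilon n\rceil,\quad n''=\Big\lceil\frac{4(q+2)\sigma^2L}{\delta^2}\Big\rceil,\quad T=\lceil\ln(1/\tau)\rceil.
$$

The *column* of $y\in\mathbb R^d$ is the vector $(\lfloor(y_k-y_d)/\delta\rfloor)_{k<d}$. A set of bounded diameter meets $O(\tau^{-\nu})$ columns. If $y$ and $y'$ share a column, then

$$
y_d\le y_d'\quad\text{implies}\quad y\leqq y'+\delta1_d. \tag{3}
$$

**Algorithm 1: Two-stage screening for global MOSO**

1. At each $x_i$, compute a sample mean $A_i$ from $n$ replications and a sample mean $B_i$ from $n'$ further replications. Call $i$ *consistent* if $\|A_i-B_i\|_\infty\le2\delta$.
2. Group the indices by the column of $B_i$. Order each group by increasing last coordinate of $B_i$, breaking ties by a fixed rule. Cut each group into consecutive *blocks* of $T$ indices, leaving fewer than $T$ at the end. A block is *confirmed* if all its members are consistent.
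3. Discard every consistent index that comes after a confirmed block in its group. Let $S$ be the set of remaining indices. If $\#S>m/\sqrt T$, return any design point and stop.
4. Let $R=\{i\in I:i+J\not\subseteq I\setminus S\}$, which contains $S$. Take $n''$ new replications at each point of $\mathcal R=\{x_i:i\in R\}$. Return the efficient subset of $\mathcal R$ under the new sample means.

### 5.2 Probabilistic bounds

**Lemma 3.** *With probability $1-O(e^{-2L})$, we have $\#S\le m/\sqrt T$, and for every discarded $i$ there is $i'\in S$ with $f(x_{i'})\leqq A_i+6\delta1_d$.*

*Proof.* Call $i$ *inaccurate* if $A_i$ or $B_i$ differs from $f(x_i)$ by more than $\delta$ in some coordinate. These events are independent. By Lemma 2, for some $c>0$ and small $\tau$, each has probability at most $e^{-cL}$. With $k=\lceil m/T^2\rceil$, the probability of at least $k$ inaccurate indices is at most

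$$
\binom mke^{-cLk}\le(eT^2e^{-cL})^k=O(e^{-2L}).
$$

Otherwise there are at most $k+O(\tau^{-\nu})$ groups. Every member of $S$ is inconsistent, or lies in an unconfirmed block, in the first confirmed block of its group, or in the leftover part of its group. Inconsistent indices are inaccurate, so

$$
\#S\le k+Tk+2T\big(k+O(\tau^{-\nu})\big)=O(m/T).
$$

The last step uses $m=\Theta(\tau^{-q})$ and $\nu<q$. This proves the first claim.

The blocks depend only on the $B_i$. Conditioning on them shows that, except with probability $me^{-cLT}=O(e^{-2L})$, every block contains an index $i'$ with $\|A_{i'}-f(x_{i'})\|_\infty\le\delta$. For a discarded $i$, take such an $i'$ from the first confirmed block of its group. Then $i'\in S$, and consistency and (3) give

$$
f(x_{i'})\leqq A_{i'}+\delta1_d\leqq B_{i'}+3\delta1_d\leqq B_i+4\delta1_d\leqq A_i+6\delta1_d.\qquad\square
$$

**Proposition 1.** *Let $2\le d\le q$ and fix $\epsilon\in(0,1)$. Under Assumptions 1 and 2, Algorithm 1 satisfies the following.*

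1. $\mathrm P\{G>(1+11\epsilon d^{1/p})\tau\}=O(\alpha\tau^\epsilon)$.
2. $\mathrm P\{G>C\tau\}=O(\tau^2)$ *for some constant $C$.*
3. *It never uses more than $(\chi_\epsilon+o(1))\bar b(\tau,\alpha)$ replications, where $\chi_\epsilon\to1$ as $\epsilon\to0$.*

*Proof.* Since $m=O(e^{qL})$, Lemma 2 shows that all second-stage means are within $\delta$ of their expectations in every coordinate, except with probability $O(e^{-2L})=O(\alpha\tau^2)$. Assume this event and that of Lemma 3. Then

$$
\mathbb D_p(A_i,f(\mathcal R)^\uparrow)\le6\delta d^{1/p}\quad\text{for every discarded } i. \tag{4}
$$

For Part 1, group the *true* values $f(x_i)$ by column. From each group choose one *representative* index with smallest last coordinate. There are $O(\tau^{-\nu})$ representatives, and they are not random. For a representative $i$ with $i+J\subseteq I$, independence and Lemma 2 give

$$
\mathrm P\{\|A_{i+j}-f(x_{i+j})\|_p>w_j\tau\text{ for all }j\in J\}\le C^{\#J}\exp\Big(-\frac{n\tau^2W}{2(1+\epsilon)\sigma^2}\Big)=O(e^{-(1+\epsilon)L}).
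$$

Since $e^{-L}=\alpha\tau^\nu$, none of these events occurs, except with probability $O(\alpha\tau^\epsilon)$.

Now let $i\notin R$ be a representative. All indices in $i+J$ belong to $I$ and are discarded, and one of them has $\|A_{i+j}-f(x_{i+j})\|_p\le w_j\tau$. Also,

$$
\|f(x_i)-f(x_{i+j})\|_p\le\ell h(\|j\|+q)=(1-w_j)\tau+\delta.
$$

By (4), $\mathbb D_p(f(x_i),f(\mathcal R)^\uparrow)\le\tau+\delta+6\delta d^{1/p}$. This bound is trivial for representatives in $R$. Passing from any $x\in\mathcal X$ to its design point, and then to a representative by (3), adds at most $\delta+\delta d^{1/p}$. Lemma 1 Part 2 yields $G\le\tau+11\delta d^{1/p}$.

For Part 2, Lemma 2 gives a constant $C_1$ such that $\max_i\|A_i-f(x_i)\|_p\le C_1\tau$, except with probability $O(e^{-2L})$. Every index outside $R$ is discarded, so (4) and Lemma 1 Part 2 apply again.

For Part 3, the first stage costs $m(n+n')=(\chi_\epsilon+o(1))\bar b$, where

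$$
\chi_\epsilon=\frac{(1+\epsilon)^3\,\omega}{(\epsilon/q)^qW}.
$$

The denominator is a Riemann sum for $\omega$, so $\chi_\epsilon\to1$. For the second stage, let $\mathcal X^h\supseteq\mathcal X$ be the union of the cubes indexed by $I$. For fixed $j$, continuity of translation in $L^1$ gives

$$
h^q\,\#\{i\in I:i+j\notin I\}\le|\mathcal X^h\setminus\mathcal X|+|\mathcal X\setminus(\mathcal X-hj)|\to0.
$$

Whenever Step 4 is reached, we therefore have $\#R\le\#J\cdot m/\sqrt T+o(m)=o(m)$. Since $n''=O(n)$, the second stage costs $o(\bar b)$. □

## 6 Lower bounds on the simulation budget

In this section the errors are $N(0,\Sigma)$, where $\Sigma$ is diagonal, $\Sigma_{11}=\sigma^2$, and Assumption 2 holds. One may take $\Sigma=\mathrm{diag}(\sigma^2,0,\ldots,0)$ for every $p$, or $\sigma^2$ times the identity for $p\ge2$.

We multiply decisions by $\ell/\tau$ and objectives by $1/\tau$. The feasible set becomes $\mathcal Y=(\ell/\tau)\mathcal X$, and the Lipschitz constant and the threshold both become one. The first objective has standard deviation $\varsigma=\sigma/\tau$, and

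$$
\bar b(\tau,\alpha)=2\varsigma^2L|\mathcal Y|/\omega. \tag{5}
$$

### 6.1 A family of difficult instances

Let $s\in(0,1/4]$, $\zeta>0$, $M=\nu/s+3/\zeta$, and $D>2M$ be constants. Write $\langle y\rangle=y_1+\cdots+y_\nu$, and define

$$
f^0_1(y)=-\zeta\langle y\rangle,\qquad f^0_k(y)=s\,y_{\min\{k-1,\nu\}}\quad(2\le k\le d).
$$

The *cells* are the sets $(Dz+[0,D)^\nu)\times\mathbb R^{q-\nu}$ with $z\in\mathbb Z^\nu$. The *core* $\mathcal K$ of a cell $\mathcal C$ consists of the points of $\mathcal C\cap\mathcal Y$ at $\infty$-distance more than $M$ from $\mathcal C^c$. A *perturbation* of $\mathcal C$ is a continuous function $u\ge-2$ that vanishes outside $\mathcal C$. Given perturbations $u_a$ of distinct cells $\mathcal C_1,\ldots,\mathcal C_N$, we consider

$$
f=f^0+(u_1+\cdots+u_N,0,\ldots,0). \tag{6}
$$

Our perturbations are built from the cones $g_{x,H}(y)=(H-\beta\|y-x\|)_+$, with a slope $\beta$ chosen later. Restricting to line segments shows that a signed sum of cones with disjoint supports is $\beta$-Lipschitz. Also,

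$$
\int_{\mathbb R^q}g_{x,H}(y)^2\,dx=\omega H^{q+2}\beta^{-q}. \tag{7}
$$

For a perturbation $u$ of $\mathcal C$ and $x\in\mathcal K$, put $\Delta(e)=u(e)-u(x)-\zeta\langle e-x\rangle$. We say that $u$ *defeats* a finite set $\mathcal A$ if, for some $x\in\mathcal K$ with $u(x)\le0$, one of the following holds.

- (FE) Every $e\in\mathcal A\cap\mathcal C$ with $\max_{j\le\nu}(e_j-x_j)\le1/s$ has $\Delta(e)>1$.
- (FI) Some $e\in\mathcal A\cap\mathcal C$ with $\min_{j\le\nu}(e_j-x_j)>1/s$ has $\Delta(e)>1$.

**Lemma 4.** *If some $u_a$ in (6) defeats $\hat{\mathcal E}$, then $G>1$.*

*Proof.* We apply Lemma 1 Part 1. For $e\in\mathcal C_a$ we have $f_1(e)-f_1(x)=\Delta(e)$, which settles (FI). Under (FE), any $e$ with $e_j-x_j>1/s$ for some $j\le\nu$ has $f_{j+1}(e)-f_{j+1}(x)>1$. Any other returned $e$ in $\mathcal C_a$ has $\Delta(e)>1$. Any other $e$ outside $\mathcal C_a$ has $e_j-x_j<-M$ for some $j\le\nu$, so $f_1(e)-f_1(x)>-2+\zeta(M-\nu/s)=1$. □

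The next lemma converts a deterministic statement about one cell into a bound for all sequential algorithms. Its prior leaves most cells unperturbed, so an algorithm gains little by ending its search in a cell once it finds a perturbation there.

**Lemma 5.** *For each $\tau$, take $N=\Theta(\tau^{-\nu})$ cells, distributions $\pi_a$ on their perturbations, and numbers $\lambda_a>0$ with $\max_a\lambda_a=O(\min_a\lambda_a)$. Suppose (6) is 1-Lipschitz whenever each $u_a$ is zero or drawn from $\pi_a$. Suppose also that, for a constant $c_0>0$, every $a$, every finite set $\mathcal A$, and every finite measure $\mu$,*

$$
\pi_a\Big\{u:\ u\text{ defeats }\mathcal A\ \text{ and }\ \lambda_a\!\int u^2d\mu\le\mu(\mathcal C_a)\Big\}\ge c_0. \tag{8}
$$

*Fix $\theta\in(0,1/10]$. For small $\tau$ and all $\alpha\in(0,1/2]$, every algorithm with budget $b\le2(1-4\theta)\varsigma^2L\sum_a\lambda_a$ satisfies, on some instance (6),*

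$$
\mathrm P\{G>1\}\ge(1-\theta)(1-e^{-\alpha/\theta})>\alpha. \tag{9}
$$

*Proof.* Let $\mu$ count the replications at each point. Call cell $a$ *light* if $\mu(\mathcal C_a)\le2(1-2\theta)\varsigma^2L\lambda_a$. By the budget constraint, light cells carry at least a fraction $2\theta$ of $\sum_a\lambda_a$. Thus there are always at least $c_1N$ of them, for a constant $c_1\in(0,1]$.

Put $\rho=\theta c_1/6$. Independently across cells, draw $u_a$ from $\pi_a$ with probability $\rho$, and set $u_a=0$ otherwise. Let $Y_t$ be the first coordinate of observation $t$ minus $f^0_1(X_t)$. Define

$$
U(u)=\varsigma^{-2}\sum_tu(X_t)Y_t,\qquad V(u)=\varsigma^{-2}\!\int u^2d\mu,\qquad\Lambda(u)=e^{U(u)-V(u)/2}.
$$

Because the cells are disjoint, the likelihood ratio of (6) against $f^0$ is $\prod_a\Lambda(u_a)$. Hence the $u_a$ remain independent given the data and the algorithm's randomization. The posterior probability that $u_a$ defeats $\hat{\mathcal E}$ is at least

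$$
P_a:=\frac{\rho\int_{\{u\text{ defeats }\hat{\mathcal E}\}}\Lambda\,d\pi_a}{1-\rho+\rho\int\Lambda\,d\pi_a}.
$$

Call cell $a$ *regular* if

$$
u_a=0,\qquad\int\Lambda\,d\pi_a\le1/\rho,\qquad\pi_a\{u:U(u)\le-\theta(V(u)+L)/2\}\le c_0/2.
$$

Given $u_a=0$, successive conditioning shows that $\mathrm E\exp(zU(u)-z^2V(u)/2)=1$ for every real $z$ and every fixed perturbation $u$ of $\mathcal C_a$. Taking $z=1$ gives $\mathrm E\Lambda(u)=1$. Taking $z=-\theta$ gives $\mathrm P\{U(u)\le-\theta(V(u)+L)/2\}\le e^{-\theta^2L/2}$. By Fubini's theorem and Markov's inequality, for small $\tau$ a cell is irregular with probability at most

$$
2\rho+(2/c_0)e^{-\theta^2L/2}\le3\rho.
$$

By Markov's inequality again, with probability at least $1-\theta$ there are at most $c_1N/2$ irregular cells. Then at least $c_1N/2$ cells are both light and regular.

Apply (8) in such a cell to the realized $\hat{\mathcal E}$ and $\mu$. It gives defeating perturbations of $\pi_a$-measure at least $c_0/2$ on which

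$$
\ln\Lambda\ge-(1+\theta)V/2-\theta L/2\ge-\big[(1+\theta)(1-2\theta)+\theta/2\big]L\ge-(1-\theta/2)L.
$$

Therefore $P_a\ge(\rho c_0/4)\,\alpha\tau^\nu e^{\theta L/2}$. For small $\tau$, it follows that $\sum_aP_a\ge\alpha/\theta$ with probability at least $1-\theta$.

By Lemma 4 and posterior independence, the posterior probability of $\{G>1\}$ is at least $1-\exp(-\sum_aP_a)$. This proves the first inequality of (9) on average over the prior, and hence for some instance. The second holds at $\alpha=1/2$ and extends to $(0,1/2]$ by concavity. □

### 6.2 The matching lower bound

An algorithm could avoid false exclusion by returning points inside every possible cone. The next proof shows that false inclusion prevents this at all but a small fraction of cone locations.

**Proposition 2.** *Let $d\ge2$ and $\vartheta\in(0,1)$, and fix a sufficiently small $\theta>0$. For small $\tau$ and all $\alpha\in(0,1/2]$, every algorithm with budget at most $(1-\vartheta)\bar b(\tau,\alpha)$ satisfies (9) on some instance.*

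*Proof.* Set $H=1+\theta$, $\beta=1-\theta$, and

$$
s=\frac{\theta}{2d},\quad k=\lceil\theta^{-2}\rceil,\quad K=k(1/s+3),\quad\zeta=\frac{\theta}{2\nu K},\quad D=\frac{2\nu M}{\theta}.
$$

Then $M\ge K$, and the cones have radius at most 2. Let $\pi_a$ be the law of $-g_{x,H}$ with $x$ uniform on the core $\mathcal K_a$. The Lipschitz constant of (6) is at most $\beta+\nu\zeta+(d-1)s\le1$.

Enclose $\mathcal Y$ in $\mathcal B=[-\Gamma,\Gamma)^q$, where $\Gamma$ is the smallest suitable multiple of $D$. For small $\tau$ we have $|\mathcal B|\le C_{\mathcal X}|\mathcal Y|$, with $C_{\mathcal X}$ depending only on $\mathcal X$. Each cell that meets $\mathcal B$ does so in volume $V_0=D^\nu(2\Gamma)^{q-\nu}$. Keep the cells with $|\mathcal K_a|\ge\theta V_0$. Passing to cores loses volume at most $\theta|\mathcal B|$, and so does dropping cells. Thus

$$
\sum_a|\mathcal K_a|\ge(1-2C_{\mathcal X}\theta)|\mathcal Y|\qquad\text{and}\qquad N=\Theta(\tau^{-\nu}).
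$$

To verify (8), let $\mathcal S$ be the set of $x\in\mathcal K_a$ for which $-g_{x,H}$ does not defeat $\mathcal A$. If $e$ lies outside the cone and $\max_{j\le\nu}(e_j-x_j)\le K$, then $\Delta(e)\ge1+\theta-\zeta\nu K>1$. Consequently, for $x\in\mathcal S$:

- since (FE) fails, some $e\in\mathcal A\cap\mathcal C_a$ has $\|e-x\|_\infty\le2$;
- since (FI) fails, no $e\in\mathcal A\cap\mathcal C_a$ has $1/s<e_j-x_j\le K$ for all $j\le\nu$.

Let $z$ have its first $\nu$ coordinates equal to $1/s+3$ and the others zero. By these two properties, $x$ and $x+iz$ cannot both lie in $\mathcal S$ when $1\le i<k$. So the translates $\mathcal S+iz$, $0\le i<k$, are disjoint subsets of $\mathcal C_a\cap\mathcal B$. Hence $|\mathcal S|\le V_0/k\le\theta|\mathcal K_a|$.

Take $\lambda_a=(1-2\theta)|\mathcal K_a|\beta^q/(\omega H^{q+2})$. By (7), the $\pi_a$-mean of $\lambda_a\int u^2d\mu$ is at most $(1-2\theta)\mu(\mathcal C_a)$. The inequality inside (8) therefore holds with $\pi_a$-probability at least $2\theta$. Removing $\mathcal S$ proves (8) with $c_0=\theta$.

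Finally, $(1-4\theta)\sum_a\lambda_a\ge(1-\vartheta)|\mathcal Y|/\omega$ when $\theta$ is small. Lemma 5 and (5) complete the proof. □

### 6.3 More objectives than decision variables

When $d>q$, every direction in the decision space moves $f^0$ along the Pareto set. Where the returned points are sparse, a shallower cone causes false exclusion. Where they are dense, a shallower cone together with a small rise at a returned point causes false inclusion. Both effects make the problem harder than (1) suggests.

**Proposition 3.** *Let $d>q$ and $p=\infty$. There is $\gamma_0>0$, depending only on $q$ and $r$, such that for small $\tau$ and all $\alpha\in(0,1/2]$, every algorithm with budget at most $(1+\gamma_0)\bar b(\tau,\alpha)$ has $\mathrm P\{G>1\}>\alpha$ on some instance.*

*Proof.* Here $\nu=q$. In this proof, "distance" means $\infty$-distance.

*Constants.* Take $s=1/4$, and put

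$$
\mathcal T=\{t1_q+y:10\le t\le K+10,\ \|y\|_\infty\le1\},\qquad\epsilon=\sqrt{\omega/(8|\mathcal T|)}.
$$

Fix $K$ so large that $\epsilon\le1/10$ and $\epsilon|\mathcal T|\ge2\cdot24^q+1$. Let $K_1=q(K+5)$ and $K_2=4q+2((q+2)K_1+q^2+1)$. Define

$$
H_1=1-\epsilon/2,\qquad H_2=1-(K_2-4q)\zeta,\qquad H_3=1+K_1\zeta,
$$

$$
\beta=1-q\zeta,\qquad\gamma=2(K_2-4q)\zeta,\qquad\omega'=\omega H_3^{q+2}\beta^{-q}.
$$

As $\zeta\to0$, we have $(1+\gamma/4)\omega/\omega'=1+\zeta+O(\zeta^2)$. Fix $\zeta$ so small that $\beta,H_2,H_3\in[0.9,1.1]$ and

$$
(1+\gamma/4)\omega/\omega'>1,\qquad q(K+11)\zeta<\epsilon/2,\qquad\gamma(2K_2+2K+24)^q\le1. \tag{10}
$$

Then fix $D>2M$ such that $(D+2K+24)^q-(D-2M)^q\le\gamma D^q/8$.

Keep the cells with $|\mathcal C_a\setminus\mathcal Y|\le\gamma D^q/8$. By compactness, the cells meeting $\mathcal Y$ have total volume $(1+o(1))|\mathcal Y|$, and so $ND^q=(1+o(1))|\mathcal Y|$. To draw from $\pi_a$, choose $x$ uniformly in $\mathcal K_a$, and then choose uniformly from the finite list

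$$
-g_{x,H_2},\qquad-g_{x,H_3},\qquad-g_{x,H_1}+g_{x+z,2\epsilon}\quad\big(z\in(\epsilon/q)\mathbb Z^q\cap[8,K+12]^q\big).
$$

These are perturbations of $\mathcal C_a$ because $M>K+13$. Since $\beta+q\zeta=1$ and $p=\infty$, (6) is 1-Lipschitz.

*Defeating perturbations.* To verify (8), we may assume $\mathcal A\subset\mathcal C_a$. Scan the points $e\in\mathcal A$ in nonincreasing order of $\langle e\rangle$, and select $e$ if its *tube* $e-\mathcal T$ misses all previously selected tubes. Call the selected set $\mathcal A'$. Its points are more than distance 2 apart. Moreover, for each $e\in\mathcal A$ there is $e'\in\mathcal A'$ whose tube meets that of $e$ and for which $\langle e'\rangle\ge\langle e\rangle$. This gives

$$
e'-e=t1_q+y,\qquad-2\le t\le K,\quad\|y\|_\infty\le2. \tag{11}
$$

Partition $\mathbb R^q$ as follows. Let $\mathcal Z_0$ contain the points within distance 12 of $\mathcal A'$, and $\mathcal Z_1$ the remaining points of the selected tubes. Let $\mathcal Z_2$ contain the remaining points at distance more than $K_2$ from $\mathcal A$, and $\mathcal Z_3$ the rest. For each $x\in\mathcal K_a\setminus\mathcal Z_0$ we find an entry $u_x$ of its list that defeats $\mathcal A$.

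- Suppose $x\in\mathcal Z_1$ lies in the tube of $e\in\mathcal A'$, so that $e-x\in[9,K+11]^q$. Take $u_x=-g_{x,H_1}+g_{x+z,2\epsilon}$ with $\|x+z-e\|\le\epsilon$. Then $\Delta(e)\ge H_1+\epsilon-q(K+11)\zeta>1$, and (FI) holds.
- Suppose $x\in\mathcal Z_2$, and take $u_x=-g_{x,H_2}$. Every $e\in\mathcal A$ with $\max_j(e_j-x_j)\le4$ has $\langle e-x\rangle<4q-K_2$. Thus $\Delta(e)>1$, and (FE) holds.
- Suppose $x\in\mathcal Z_3$, and take $u_x=-g_{x,H_3}$. If no point of $\mathcal A$ is within distance 2 of $x$, then (FE) holds because $H_3-4q\zeta>1$. Otherwise (11) gives $e'\in\mathcal A'$ with $e'-x=t1_q+y$, $-2\le t\le K$, and $\|y\|_\infty\le4$. Since $x\notin\mathcal Z_0$, we have $t>8$. Hence $4<e'_j-x_j\le K+4$ for all $j$, and (FI) holds because $H_3-q(K+4)\zeta>1$.

*Weighted averaging.* Let $\phi=0$ on $\mathcal Z_0$ and $\phi=(H_3/H_i)^2\le2$ on $\mathcal Z_i$ for $i=1,2,3$. We claim that

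$$
\int_{\mathcal K_a\setminus\mathcal Z_0}\phi(x)u_x(y)^2dx\le\omega'\ \text{ for all }y,\qquad\int_{\mathcal K_a}\phi\ge(1+\gamma/2)D^q. \tag{12}
$$

If $y$ is at distance more than 1 from $\mathcal A'$, only the negative cones contribute. The first bound then follows from (7) and $g_{x,H_i}\le(H_i/H_3)g_{x,H_3}$. Otherwise, $y$ is within distance 1 of exactly one $e\in\mathcal A'$. Only the positive cones from the tube of $e$ contribute, and the integral is at most $2(2\epsilon)^2|\mathcal T|=\omega\le\omega'$.

For the second bound, we have pointwise

$$
\phi\ge1+\gamma+\epsilon\,\mathbb I_{\mathcal Z_1}-\mathbb I_{\mathcal Z_0}-\gamma\,\mathbb I_{\mathcal Z_2^c}.
$$

With $k=\#\mathcal A'$, we have $|\mathcal Z_0|\le24^qk$ and $|\mathcal Z_1|\ge k|\mathcal T|-24^qk$. By (11), $\mathcal Z_2^c$ lies within distance $K_2+K+12$ of $\mathcal A'$, so (10) gives $\gamma|\mathcal Z_2^c|\le k$. Let $\mathcal C^+\supseteq\mathcal Z_1$ be the set of points within distance $K+12$ of $\mathcal C_a$. Then

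$$
\int_{\mathcal C^+}\phi\ge(1+\gamma)D^q+k\big(\epsilon|\mathcal T|-2\cdot24^q-1\big)\ge(1+\gamma)D^q.
$$

Since $|\mathcal C^+\setminus\mathcal K_a|\le\gamma D^q/4$ and $\phi\le2$, (12) follows.

Take $\lambda_a=(1+\gamma/4)D^q/\omega'$. By (12) and Markov's inequality, the points $x$ with $\lambda_a\int u_x^2d\mu>\mu(\mathcal C_a)$ have $\phi$-weighted volume at most $(1+\gamma/4)D^q$. The other points of $\mathcal K_a\setminus\mathcal Z_0$ therefore have volume at least $\gamma D^q/8$. Thus (8) holds, with $c_0$ equal to $\gamma/8$ divided by the length of the list.

Finally, $\sum_a\lambda_a=(1+o(1))(1+\gamma/4)|\mathcal Y|/\omega'$. The result follows from Lemma 5 with small $\theta$, together with (5) and the first inequality in (10). □

### 6.4 One-stage algorithms

The next proof is a likelihood-ratio moment argument of the kind used in sup-norm testing [Lepski and Tsybakov, 2000].

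**Proposition 4.** *Let $d\ge2$ and $\vartheta\in(0,1)$. For one-stage algorithms with budget at most $(1-\vartheta)qC^*\tau^{-(q+2)}\ln(1/\tau)$, the worst-case value of $\mathrm P\{G>1\}$ tends to one.*

*Proof.* Take $H,\beta,s$ as in Proposition 2, and consider the 1-Lipschitz functions $f^x(y)=(-g_{x,H}(y),sy_1,\ldots,sy_1)$. The quantity $V(g_{x,H})$ from the proof of Lemma 5 is now deterministic. By (7), for small $\theta$ its average over $x\in\mathcal Y$ is at most $2(1-\theta)^2q\ln(1/\tau)$. It is therefore at most $2(1-\theta)q\ln(1/\tau)$ on a set of volume at least $\theta|\mathcal Y|$. In that set choose $k=\Theta(\tau^{-q})$ points $x^i$ at mutual $\infty$-distance more than 4.

Let $\mathrm E_0$ refer to the instance with no cone, and let $\Lambda_i$ be the likelihood ratio of $f^{x^i}$ against it. Under this instance the $\Lambda_i$ are independent with mean one, and $\mathrm E_0\Lambda_i^{1+\theta}\le\tau^{-q\theta(1-\theta^2)}=o(k^\theta)$.

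Partition the points into slabs of width $1/s+2$ in the first coordinate. Each slab $\mathcal S$ contains $O(\tau^{-(q-1)})=o(k)$ points. Subadditivity and concavity of $t\mapsto t^\theta$ give

$$
\mathrm E_0\Big(\sum_{i\in\mathcal S}\Lambda_i\Big)^{1+\theta}\le\sum_{i\in\mathcal S}\big(\mathrm E_0\Lambda_i^{1+\theta}+(\#\mathcal S)^\theta\big)=\#\mathcal S\cdot o(k^\theta).
$$

Summing over slabs and applying Jensen's inequality yields $\mathrm E_0\max_{\mathcal S}\sum_{i\in\mathcal S}\Lambda_i=o(k)$.

By Lemma 1, $G\le1$ under $f^{x^i}$ requires a returned point inside the cone, and no returned point with $e_1>x^i_1+1/s$. Thus $-2\le\max_{e\in\hat{\mathcal E}}e_1-x_1^i\le1/s$, which confines $i$ to two slabs determined by $\hat{\mathcal E}$. The success probability, averaged over $i$, is at most $(2/k)\,\mathrm E_0\max_{\mathcal S}\sum_{i\in\mathcal S}\Lambda_i=o(1)$. □

## 7 The minimax simulation budget

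We return to the original units. Let $b^*(\tau,\alpha)$ be the least budget with which some algorithm has $\mathrm P\{G>\tau\}\le\alpha$ on every instance. Let $b_1^*(\tau,\alpha)$ be the same quantity for one-stage algorithms.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\bar b$ be defined by (1).*

1. *If $2\le d\le q$, then for every $p\in[1,\infty]$, as $\tau\to0$ and uniformly in $\alpha\in(0,1/2]$,*

$$
b^*(\tau,\alpha)=(1+o(1))\,\frac{(q+1)(q+2)\sigma^2\ell^q|\mathcal X|}{v\,\tau^{q+2}}\Big[(d-1)\ln\frac1\tau+\ln\frac1\alpha\Big],
$$

*and two-stage algorithms attain this budget.*

2. *If $2\le d\le q$ and $\alpha\in(0,1/2]$ is fixed, then $\liminf_{\tau\to0}b_1^*/b^*\ge q/(d-1)>1$.*

3. *If $d>q$, then $(1-o(1))\bar b\le b^*=O(\bar b)$. If also $p=\infty$, then $b^*>(1+\gamma_0)\bar b$ for small $\tau$ and all $\alpha\in(0,1/2]$, where $\gamma_0>0$ depends only on $q$ and $r$.*

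*Proof.* For Part 1, Proposition 2 gives the lower bound. For the upper bound, run Algorithm 1 at precision $\tau/(1+11\epsilon d^{1/p})$, which changes $L$ by $O(1)$. By Proposition 1, the guarantee holds for small $\tau$, with budget at most

$$
\big(\chi_\epsilon(1+11\epsilon d^{1/p})^{q+2}+o(1)\big)\,\bar b(\tau,\alpha).
$$

Now let $\epsilon\to0$.

Part 2 follows from Part 1 and Proposition 4.

For Part 3, the lower bounds are Propositions 2 and 3. For the upper bound, run the simple algorithm on the design of Subsection 5.1, with $\epsilon=1/(3d^{1/p})$ and $n''$ replications per point. Its budget is $mn''=O(\bar b)$. By Lemmas 1 and 2, $G\le\delta+2\delta d^{1/p}\le\tau$ except with probability $O(e^{-2L})=o(\alpha)$. □

The same bounds determine the best expected gap for a budget fixed in advance.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $2\le d\le q$. As $b\to\infty$,*

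$$
\inf\sup\mathrm E[G]=(1+o(1))\,\tau_b,\qquad\tau_b:=\Big(\frac{(d-1)(q+1)\sigma^2\ell^q|\mathcal X|}{v}\cdot\frac{\ln b}{b}\Big)^{1/(q+2)},
$$

*where the infimum is over algorithms with budget $b$ and the supremum is over instances.*

*Proof.* For fixed $t>0$, we have $\bar b(t\tau_b,1/2)=(1+o(1))t^{-(q+2)}b$.

For $t>1$, choose $\epsilon$ with $\chi_\epsilon<t^{q+2}$ and $1+11\epsilon d^{1/p}<t$. Algorithm 1 with $\tau=t\tau_b$ and $\alpha=1/2$ then respects the budget for large $b$. Proposition 1 and Lemma 1 Part 3 give

$$
\mathrm E[G]\le t\tau+O(\tau^{1+\epsilon})+O(\tau^2)=(t^2+o(1))\tau_b.
$$

For $t<1$, Proposition 2 with $\alpha=1/2$ shows that every algorithm has $\sup\mathrm E[G]\ge t\tau_b(1-\theta)(1-e^{-1/(2\theta)})$, for each small $\theta$ and all large $b$. Let $\theta\to0$ and $t\to1$. □

## 8 Numerical examples

For fixed $\alpha$ and $p=\infty$, equations (32)–(35) of Ondes and Hunter [2025] prescribe a budget asymptotic to $(q/\kappa_i)c_i^{q+2}\tau^{-(q+2)}\ln(1/\tau)$, with constants $\kappa_i,c_i$ listed in their Table 1. The table below compares that coefficient with the minimax coefficient $(d-1)C^*$. It uses the parameters of their problems (N2) and (N3), namely $\mathcal X=[0,1]^q$, $r=2$, $\ell=9$, and $\sigma=1$.

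| Problem | Error | $q$ | $d$ | Ondes and Hunter | Theorem 1 | Ratio |
|---|---|---|---|---|---|---|
| (N2) | Normal | 2 | 2 | $1.29\times10^4$ | 309 | 42 |
| (N2) | Laplace | 2 | 2 | $2.86\times10^4$ | 309 | 92 |
| (N3) | Normal | 3 | 3 | $3.72\times10^5$ | 6961 | 53 |
| (N3) | Laplace | 3 | 3 | $8.12\times10^5$ | 6961 | 117 |

These entries are limits computed from the formulas, and we make no claim about savings at moderate $\tau$. The minimax coefficient is the same for both error types because it depends on the error only through its variance.

## 9 Concluding remarks

For $2\le d\le q$ and independent replications, the number of objectives enters the leading term of the minimax budget only through $(d-1)\ln(1/\tau)$, once $\ell$ and $\sigma$ are fixed. A second stage that uses a vanishing share of the budget captures the whole first-order worst-case benefit of sequential sampling.

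Three questions remain open here. For $d>q$, we determine the order of the budget but not its constant. Our asymptotics hold for fixed $d$ and $q$, and we do not quantify how small $\tau$ must be. Finally, our lower bounds do not cover algorithms that use common random numbers.

## References

P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan. Pareto front identification from stochastic bandit feedback. In *Proceedings of AISTATS*, 2016.

S. Barman, R. Krishnamurthy, and S. Rahul. Optimal algorithms for range searching over multi-armed bandits. arXiv:2105.01390, 2021.

A. Cheu, R. Sundaram, and J. Ullman. Skyline identification in multi-armed bandits. arXiv:1711.04213, 2017.

D. L. Donoho. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields*, 99:145–170, 1994.

J. Du and L. J. Hong. Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965, 2026.

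A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications*, 38:737–743, 1993.

O. V. Lepski and A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields*, 117:17–48, 2000.

B. L. Nelson, J. Swann, D. Goldsman, and W. Song. Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research*, 49(6):950–963, 2001.

B. E. Ondes and S. R. Hunter. Global multi-objective simulation optimization: Error bounds and convergence rates. Preprint, Optimization Online, October 2025. See also the related manuscript *The exclusion–inclusion gap for evaluating finite Pareto approximations in multiobjective stochastic optimization*, optimization-online.org/?p=32137.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, pages 86–92, 2000.

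S. Yakowitz, P. L'Ecuyer, and F. Vázquez-Abad. Global stochastic optimization with low-dispersion point sets. *Operations Research*, 48(6):939–950, 2000.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
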